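# The cost of a skew-symmetric perturbation in convex optimization: a critical exponent and a doubly exponential transient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying the gradient by $I+\alpha J$, with $J$ skew-symmetric, can improve the asymptotic rate of the gradient flow for strongly convex functions. The unperturbed flow also has two guarantees that need no strong convexity: it never moves away from a minimizer, and its error is $O(1/t)$ in every dimension. We show that a fixed perturbation, however weak, destroys both, and we determine what replaces them. There is a critical exponent $p_\alpha<1$, given by a one-dimensional Fourier extremal problem. For $p<p_\alpha$, the error is $O(t^{-p})$ with a dimension-free constant. For $p_\alpha<p<1$, the best constant in dimension $d$ is $\exp(\exp(\Theta(d)))$. At condition number $\kappa$, the worst overshoot is $\kappa^{(1-p_\alpha)/2+o(1)}$, and polynomial overshoot first appears in dimension of order $\log\log\kappa$. The Euler discretization inherits the slowdown, whereas the Euler-leapfrog discretization keeps a dimension-free $O(1/k)$ rate.

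**Keywords:** Convex optimization, skew-symmetric matrices, gradient flow, worst-case analysis, discretization

## 1. INTRODUCTION

A skew-symmetric drift is a standard way to speed up Langevin dynamics (Hwang et al., 2005; Lelièvre et al., 2013). Futami et al. (2021) brought this idea to optimization through the dynamics

$$\dot x(t)=-(I+\alpha J)\nabla F(x(t)),\qquad J^\top=-J. \tag{1}$$

They showed that the perturbation never lowers the smallest real part of the eigenvalues of the Hessian. They also proposed a discretization, the Euler-leapfrog (ELF) method, and a rule that selects a nearly orthogonal $J$.

Eigenvalues describe the final phase of the dynamics. For an ill-conditioned objective, that phase may begin very late. Until then, the ordinary gradient flow is protected by two bounds that involve neither the condition number nor the dimension: the distance to a minimizer is nonincreasing, and the error is $O(1/t)$. In this paper, we ask what remains of these bounds under the perturbation.

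Two difficulties arise. First, quadratic functions give the wrong answer, since for them both bounds survive up to a constant depending on $\alpha$ (Section 4.1). Second, $J$ is one fixed matrix, so a counterexample cannot choose a harmful direction at each moment. The trajectory determines all of its gradients, and they must belong to a single convex function. We handle this constraint by Fourier analysis in logarithmic time and obtain three results.

First, we identify the best dimension-free exponent $p_\alpha$ as the value of an extremal problem over measures on the line. For $\|J\|\le1$, it satisfies

$$(1+0.97\alpha^2)^{-1/2}\le p_\alpha\le(1+\alpha^2/2)^{-1/2}.$$

Second, we determine how long the slow regime can last in $\mathbb R^d$. The answer is doubly exponential in $d$, from above and from below. During this time the trajectory can move away from the unique minimizer at a polynomial rate.

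Third, we separate the two discretizations of Futami et al. (2021). The lower bound holds for the Euler method, however small its step size. The ELF method has bounded overshoot and an $O(1/k)$ rate on all smooth convex functions with a minimizer.

## 2. PRELIMINARIES

This section fixes the problem class and recalls the dynamics and an extension theorem.

### 2.1. Problem class and gradient flow

A function is $M$-smooth if its gradient is $M$-Lipschitz. We call $(F,x_0)$ a *normalized problem* if $F$ is convex and $1$-smooth, $\min F=F(0)=0$, and $\|x_0\|\le1$. Every smooth convex problem with a minimizer takes this form after translation and rescaling. For $\alpha=0$, the classical bounds are

$$\|x(t)\|\le1,\qquad F(x(t))\le\frac1{2t}.$$

### 2.2. Perturbed flow and its discretizations

Throughout, $\alpha>0$ is fixed and $J$ is a constant skew-symmetric matrix with operator norm $\|J\|\le1$. We write

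$$A=I+\alpha J,\qquad \bar\alpha=\sqrt{1+\alpha^2},\qquad f(t)=F(x(t)),\qquad g(t)=\nabla F(x(t)).$$

Along Eq. (1), $\dot f=-\|g\|^2$ and $\|\dot x\|\le\bar\alpha\|g\|$. The main example is $J^2=-I$. Algorithm 1 of Futami et al. (2021) returns a small random perturbation of such a matrix.

The Euler method is $x_{k+1}=x_k-\eta A\nabla F(x_k)$. The ELF method uses an auxiliary variable $y_k$ and a parameter $c>0$:

$$\begin{aligned}x_{k+\frac12}&=x_k-\tfrac{\eta\alpha}{c}Jy_k,& y_{k+\frac12}&=y_k-\eta\alpha J\nabla F(x_{k+\frac12}),\\ x_{k+1}&=x_{k+\frac12}-\eta\nabla F(x_{k+\frac12}),& y_{k+1}&=(1-\tfrac\eta c)\,y_{k+\frac12}.\end{aligned} \tag{2}$$

### 2.3. Convex extension

We use the following theorem of Azagra and Mudarra (2017). Let $S$ be a subset of a real Hilbert space. Suppose that numbers $\varphi(x)$ and vectors $H(x)$ satisfy

$$\varphi(y)-\varphi(x)-\langle H(x),y-x\rangle\ge\frac1{2M}\|H(y)-H(x)\|^2\qquad(x,y\in S). \tag{3}$$

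Then some $M$-smooth convex function on the whole space has values $\varphi$ and gradients $H$ on $S$.

## 3. MAIN RESULTS

We define the critical exponent, show that it governs the continuous dynamics, and then turn to discretization. Complete proofs are in the appendices.

### 3.1. The critical exponent

For $p\in(0,1)$ and $\omega\in\mathbb R$, put

$$\gamma=\frac{1-p}2,\qquad\lambda=\frac{1+p}2,\qquad s=\gamma+i\omega.$$

Let $\mathcal M$ be the set of nonzero finite positive measures on $\mathbb R$ with a finite third absolute moment. For $\mu\in\mathcal M$ and $\beta,u\in\mathbb R$, define

$$\begin{aligned}\psi^\beta_\mu(u)&=-\operatorname{Re}\int(1-i\beta)\,\bar s\,e^{su}\,d\mu(\omega),\qquad h_\mu=\frac1p\int|s|^2\,d\mu(\omega),\\ D^\beta_\mu(u)&=h_\mu(e^{-pu}-1)-\psi^\beta_\mu(u)+\psi^\beta_\mu(0).\end{aligned}$$

We call $p$ *admissible* for $\alpha$ if some $\mu\in\mathcal M$ satisfies

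$$D^\alpha_\mu(u)\ge0\ \text{ for all }u\in\mathbb R,\qquad \psi^\alpha_\mu(0)\ge h_\mu. \tag{4}$$

The *critical exponent* $p_\alpha$ is the infimum of the admissible $p$.

**Interpretation:** In $L^2(\mu;\mathbb C)$, let $J$ be multiplication by $-i$ and consider $x(t)=\bar\alpha\,t^{s}$. This is a superposition of expanding logarithmic spirals. If it solves Eq. (1) with $f(t)\to0$, then $g=-A^{-1}\dot x$, $f(t)=h_\mu t^{-p}$, and $\langle g(1),x(e^u)\rangle=\psi^\alpha_\mu(u)$. Thus Eq. (4) consists of the convexity inequalities between two points of the curve, and between the curve and the origin.

**Proposition 1** *For every $\alpha>0$,*

$$\frac1{\sqrt{1+0.97\alpha^2}}\le p_\alpha\le\frac1{\sqrt{1+\alpha^2/2}}.$$

The proof is in Appendix A. In particular, $1-p_\alpha$ is of order $\alpha^2$ for small $\alpha$, and $p_\alpha$ is of order $1/\alpha$ for large $\alpha$.

### 3.2. Continuous dynamics

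**Below the critical exponent:** Every smaller exponent is achieved uniformly in the dimension.

**Proposition 2** *Let $0<p<p_\alpha$. There is $C=C(\alpha,p)$ such that, for every $d$, every $J$, and every normalized problem,*

$$F(x(t))\le Ct^{-p},\qquad\|x(t)-x_0\|\le Ct^{(1-p)/2}\qquad(t>0).$$

The idea is to take for $\mu$ the power spectrum of the rescaled trajectory in logarithmic time. A trajectory that is too slow would make an exponent below $p_\alpha$ admissible. See Appendix B.

**Above the critical exponent:** The next result applies to every $J$ with many singular values away from zero.

**Proposition 3** *Let $0<a\le\alpha$ and $p_a<p<1$. There are $c_1>0$ and $n_0$, depending only on $(a,\alpha,p)$, with the following property. Suppose that $n\ge n_0$, that $\alpha J$ has at least $2n$ singular values in $[a,\alpha]$, and that $1\le T\le\exp(e^{c_1n})$. Then there is a normalized problem, with $F$ being $(c_1/T)$-strongly convex, such that*

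$$F(x(t))\ge c_1(1+t)^{-p},\qquad\|x(t)\|\ge c_1(1+t)^{(1-p)/2}\qquad(0\le t\le T). \tag{5}$$

To prove this, we draw $n$ frequencies from a measure that satisfies Eq. (4) with a margin. The sampled inequalities hold on a range of $u$ that is exponential in $n$. Since $u$ is logarithmic time, the range of $t$ is doubly exponential. See Appendix C.

**End of the slow regime:** No example lasts substantially longer.

**Proposition 4** *Let $0<p<1$. There is $C=C(\alpha,p)$ such that, with $R=\exp(e^{Cd})$, every $J$ and every normalized problem on $\mathbb R^d$ with $F(x_0)>0$ satisfy*

$$\|x(t)\|\le R\,F(x(t))^{-(1-p)/(2p)},\qquad F(x(t))\le(R^2/t)^p\qquad(t>0).$$

The proof, in Appendix D, is a packing argument. Combining the three propositions gives our main theorem.

**Theorem 5** *Let $d$ be even and $J^2=-I$. Let $K_d(p)$ be the supremum of $t^pF(x(t))$ over $t>0$ and all normalized problems on $\mathbb R^d$. Then*

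$$\sup_dK_d(p)<\infty\quad\text{if }0<p<p_\alpha,\qquad\qquad K_d(p)=\exp\big(e^{\Theta(d)}\big)\quad\text{if }p_\alpha<p<1,$$

*where the second statement is as $d\to\infty$, with constants depending on $\alpha$ and $p$.*

**Proof** The upper bounds are Propositions 2 and 4. For the lower bound, apply Proposition 3 with $a=\alpha$, $n=d/2$, and an exponent $p'\in(p_\alpha,p)$. This gives $K_d(p)\ge\frac12c_1T^{p-p'}$ for $T=\exp(e^{c_1d/2})$. ■

The same exponent controls strongly convex problems. Let $R_d(\kappa)$ be the supremum of $\|x(t)-x^*\|/\|x_0-x^*\|$ over $t$, $x_0$, $J$, and all $m$-strongly convex, $M$-smooth functions on $\mathbb R^d$ with $M/m\le\kappa$.

**Corollary 6** *As $\kappa\to\infty$,*

$$\sup_dR_d(\kappa)=\kappa^{(1-p_\alpha)/2+o(1)}.$$

*Every exponent smaller than $(1-p_\alpha)/2$ is reached with $d=O(\log\log\kappa)$. If $d=o(\log\log\kappa)$, then $R_d(\kappa)=\kappa^{o(1)}$.*

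The proof is in Appendix D.

### 3.3. Discretization

**Euler discretization:** The slow trajectories can be realized exactly by Euler iterates.

**Proposition 7** *For every $\eta\in(0,2]$, Proposition 3 holds for the Euler method, with $x(t)$ replaced by $x_k$ and $t=k\eta$. The constants do not depend on $\eta$.*

**Euler-leapfrog discretization:** The ELF method behaves differently.

**Proposition 8** *Let $F$ be convex and $M$-smooth with a minimizer $x^*$. Suppose that $y_0=0$ and $0<\eta\le\min\{1/M,\,c,\,c/\alpha^2\}$. Put $Q=\|x_0-x^*\|^2+3c\,(F(x_0)-F(x^*))$. Then, for every $J$ and every $k\ge1$,*

$$F(x_k)-F(x^*)\le\frac{Q}{2\eta k},\qquad\|x_k-x^*\|\le2\bar\alpha\sqrt Q.$$

The reason is that the variable $x_k-\alpha Jy_k$ moves by a *symmetric* matrix applied to the gradient; see Appendix E. When $\|J\|=1$, the tuning rules $1/c\le M$ and $\alpha^2=c/(2\eta)$ of Futami et al. (2021) meet the hypothesis for every $\eta\le1/M$.

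## 4. DISCUSSION AND RELATED WORK

We compare the results with spectral analyses, inexact gradient methods, and other worst-case constructions.

### 4.1. Relation to spectral analyses of the perturbation

Lelièvre et al. (2013) optimized $J$ for a linear drift and bounded the prefactor in the resulting exponential decay. Zhu et al. (2026) studied the choice of $J$ for discretized Langevin dynamics. Dobson et al. (2023) analyzed nonquadratic strongly convex functions with a perturbation on an extended state space. We know of no earlier determination of the worst-case behavior of Eq. (1) over smooth convex functions.

Proposition 4 of Futami et al. (2021) states an exponential bound with prefactor one, which would exclude any overshoot. Its proof treats the eigenbasis of the perturbed Hessian as orthonormal. The statement already fails for the Hessian $B=\operatorname{diag}(m,1)$ with $J^2=-I$, because the symmetric part of $AB$ is indefinite when $\alpha^2(1-m)^2>4m$. We do not use that statement.

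For quadratics, however, the overshoot is bounded. For a complex unit vector $v$, the number $v^*A^{-1}v$ has real part at least $\bar\alpha^{-2}$ and argument at most $\arctan\alpha$ in modulus. Fix $\vartheta\in(\pi/2,\pi-\arctan\alpha)$. For every $B\succeq0$ and $|\arg z|\le\vartheta$, it follows that $|v^*(zA^{-1}+B)v|\ge|z|/C$, and hence $\|(z+AB)^{-1}\|\le C/|z|$. The contour integral for the exponential gives

$$\|e^{-tAB}\|+t\|ABe^{-tAB}\|\le C(\alpha).$$

So quadratics have bounded overshoot and error $O(1/t)$. The effects in Theorem 5 and Corollary 6 are nonlinear.

### 4.2. Relation to inexact gradient and momentum methods

After rescaling its step, the Euler method is gradient descent with relative error at most $\alpha/\bar\alpha$. For this error model on smooth convex functions, Vernimmen and Glineur (2025) proved an $O(1/k)$ bound on the smallest squared gradient norm in terms of the initial objective gap. Vasin et al. (2025) obtained guarantees through regularization. Proposition 7 shows that the classical $O(1/k)$ bound in terms of the initial distance has no dimension-free analogue, even when the error is a fixed linear function of the gradient.

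The shifted variable in Proposition 8 is modeled on the one that Ghadimi et al. (2015) used for the heavy-ball method.

### 4.3. Relation to other worst-case constructions

Prescribing a trajectory and then interpolating a convex function is the method of performance estimation (Taylor et al., 2017). Passing such inequalities to the frequency domain goes back to Zames and Falb (1968). Goujaud et al. (2023) decomposed cycles of the heavy-ball method into planar rotations. We apply these ideas to the scaling symmetry in time. Our reduction to finite dimension uses random Fourier features (Rahimi and Recht, 2007).

Bolte and Pauwels (2020) gave planar counterexamples for several convex optimization methods. Siegel and Wojtowytsch (2023) found a difference between finite and infinite dimension in the decay of the ordinary gradient flow. In Hilbert space, that flow converges weakly whenever a minimizer exists (Bruck, 1975). In contrast, for every $\alpha>0$, Eq. (1) can escape to infinity there; see the end of Appendix C.

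## 5. CONCLUSION

A fixed skew-symmetric perturbation lowers the dimension-free convergence exponent of the gradient flow from $1$ to $p_\alpha$. In dimension $d$, the loss can persist for a time doubly exponential in $d$. The Euler method shares this loss and the ELF method avoids it, which gives a new reason to prefer the latter.

We have no closed form for $p_\alpha$, and the constants in Proposition 1 are not optimized. We have not proved upper bounds at the endpoints $p=p_\alpha$ and $p=1$, or a matching upper bound for the Euler method.

## Appendix A. Properties of the extremal problem

We use the identities $\lambda=p+\gamma=1-\gamma$ and

$$\psi^\beta_\mu(u)=e^{\gamma u}\int\big[(\beta\omega-\gamma)\cos\omega u-(\omega+\beta\gamma)\sin\omega u\big]d\mu,\qquad(\psi^\beta_\mu)'(0)=-ph_\mu. \tag{6}$$

Thus $\psi^\beta_\mu$ and $D^\beta_\mu$ are linear in $\mu$ and affine in $\beta$. Reflecting $\mu$ through the origin has the same effect as changing the sign of $\beta$. We drop indices when they are clear.

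### A.1. Two lemmas

**Lemma 9** *Let $0<p<\tilde p<1$ and $q=\frac{\tilde p(1-p)}{p(1-\tilde p)}>1$. Suppose that $\mu\in\mathcal M$ has $D\ge0$ at exponent $p$. Then some $\tilde\mu\in\mathcal M$ has, at exponent $\tilde p$,*

$$\tilde D\ge0,\qquad\tilde\psi(0)/\tilde h=q\,\psi(0)/h.$$

**Proof** Let $r=(1-\tilde p)/(1-p)$, and let $\tilde\mu$ be the image of $\mu$ under $\omega\mapsto r\omega$. Then $\tilde p=qrp$, $\tilde\psi(u)=r\psi(ru)$, and $\tilde h=rh/q$. Bernoulli's inequality $(z^q-1)/q\ge z-1$, with $z=e^{-pru}$, gives $\tilde D(u)\ge rD(ru)$. ■

To measure the margin in Eq. (4), define

$$V(u)=\int_0^u\frac{e^{\gamma v}-e^{-pv}}{\lambda}\,dv.$$

This function is positive for $u\ne0$, and $V(u)\sim u^2/2$ at the origin. For a point mass at $\omega$,

$$(D^\beta_{\delta_\omega})'(u)=|s|^2\operatorname{Re}\big[(1-i\beta)(e^{su}-e^{-pu})\big].$$

Since $\operatorname{Re}(s+p)=\lambda$, we have $|e^{su}-e^{-pu}|\le|s+p|\,|V'(u)|$. Hence, for $|\beta|\le\alpha$,

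$$|(D^\beta_{\delta_\omega})'|\le\bar\alpha(1+|\omega|)^3|V'|,\qquad|D^\beta_{\delta_\omega}|\le\bar\alpha(1+|\omega|)^3V,\qquad D^\beta_{\delta_0}=\gamma^2\lambda V. \tag{7}$$

**Lemma 10** *If $p_a<p<1$, there are a compactly supported probability measure $\mu$ and $\varepsilon>0$ such that $D^a_\mu\ge3\varepsilon V$ and $\psi^a_\mu(0)-h_\mu\ge3\varepsilon$.*

**Proof** Apply Lemma 9 to an admissible exponent below $p$. This gives a measure with $D\ge0$ and $\psi(0)>h$. Adding a small multiple of $\delta_0$ preserves the strict inequality and makes $D$ at least a positive multiple of $V$. By Eq. (7) and the finite third moment, both properties survive restriction to a large bounded interval. Finally, normalize the mass. ■

### A.2. Proof of Proposition 1

**Upper bound:** Let $p=(1+\alpha^2/2)^{-1/2}$, and let $\mu$ be the exponential distribution with mean $b=\alpha p/4$. Then

$$\psi(0)-h=\alpha b-\gamma-\frac{\gamma^2+2b^2}{p}=\frac{p^2(1+\alpha^2/2)-1}{4p}=0.$$

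With $v=bu$, Eq. (6) gives

$$e^{-\gamma u}\psi(u)=\frac{L-(\alpha b+\gamma)v^2-\alpha\gamma v^3}{(1+v^2)^2},\qquad L=(\alpha b-\gamma)-(2b+\alpha\gamma)v.$$

Here $L$ is the tangent line of the left side at $u=0$, so $L=h(1-\lambda u)$. For $v\ge0$, the numerator is at most $L$. For $v<0$, we have $L\ge\alpha\gamma|v|$, so the numerator is at most $L(1+v^2)$. In both cases,

$$e^{-\gamma u}\psi(u)\le\max\{L,0\}\le he^{-\lambda u}.$$

Therefore $D(u)=he^{-pu}-\psi(u)\ge0$, and $p$ is admissible.

**Lower bound:** Suppose that $p$ is admissible and $p^2(1+0.97\alpha^2)<1$. Normalize $\mu$ to a probability measure with mean $b$ and variance $\sigma^2$. The condition $\psi(0)\ge h$ reads

$$\alpha pb\ge\frac{1-p^2}4+b^2+\sigma^2.$$

It implies $0<b\le\alpha p<1.02$. By the arithmetic-geometric mean inequality, it also implies $\alpha^2p^2b^2\ge(1-p^2)(b^2+\sigma^2)$. Hence $\sigma^2/b^2<3/97$.

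The Cauchy–Schwarz inequality gives $2\alpha\gamma b+b^2-\gamma^2\le\bar\alpha(\gamma^2+b^2)$. Thus

$$\frac{\psi(0)}h\le\frac{p(\alpha b-\gamma)}{\gamma^2+b^2}\le\frac{\bar\alpha-1}{1/p-1}\le\frac1{0.97}, \tag{8}$$

where the last step uses $\sqrt{1+0.97\alpha^2}-1\ge0.97(\bar\alpha-1)$.

Put $\zeta(\omega)=(\alpha+i)(\omega+i\gamma)$, so that $e^{-\gamma u}\psi(u)=\operatorname{Re}\int\zeta(\omega)e^{i\omega u}d\mu$. The number $\zeta(b)$ has real part $\psi(0)>0$ and positive imaginary part. So some $u\in(\frac{3\pi}{2b},\frac{2\pi}b)$ satisfies $\zeta(b)e^{ibu}=|\zeta(b)|$. With $\xi=\omega-b$,

$$\int\zeta(\omega)e^{i\xi u}d\mu-\zeta(b)=\zeta(b)\int(e^{i\xi u}-1-i\xi u)\,d\mu+(\alpha+i)\int\xi(e^{i\xi u}-1)\,d\mu.$$

The modulus of the right side is at most

$$|\zeta(b)|\Big(\frac{\sigma^2u^2}2+\frac{\sigma^2u}b\Big)\le\frac3{97}(2\pi^2+2\pi)|\zeta(b)|<0.81|\zeta(b)|.$$

Consequently $e^{-\gamma u}\psi(u)\ge0.19\,\psi(0)$. On the other hand, $D(u)\ge0$, Eq. (8), and $\lambda u>2.3$ give

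$$e^{-\gamma u}\psi(u)\le\psi(0)-h+he^{-\lambda u}<0.14\,\psi(0).$$

This is a contradiction. ■

## Appendix B. The dimension-free bound (Proof of Proposition 2)

We may assume that $x_0\ne0$ and that $F$ is strongly convex. Indeed, we can replace $F$ by $(1-m)F+\frac m2\|x\|^2$ and let $m\to0$, since solutions converge on bounded time intervals. Then $x$, $g$, and $f$ decay exponentially. Moreover, $\|g\|^2\le2f\le1$, and $\|\dot g\|\le\bar\alpha\|g\|$ almost everywhere.

**The measure:** Put

$$X(\tau)=x(e^\tau)-x_0,\qquad G(\tau)=g(e^\tau),\qquad Y(\tau)=e^{-\gamma\tau}X(\tau).$$

The functions $X,X',X''$ are $O(e^\tau)$ at $-\infty$ and bounded at $+\infty$. Hence $Y$ belongs to the Sobolev space $H^2(\mathbb R)$. Eq. (1) becomes $e^{\lambda\tau}G=-A^{-1}(Y'+\gamma Y)$. Define

$$h=\int_0^\infty t^{p-1}f\,dt=\frac1p\int_0^\infty t^p\|g\|^2dt,\qquad\psi(u)=\int_{\mathbb R}e^{p\tau}\langle G(\tau),X(\tau+u)\rangle\,d\tau.$$

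Append a zero coordinate if $d$ is odd. Split the space into orthogonal $J$-invariant planes, and identify each with $\mathbb C$ so that $\alpha J$ acts as $-i\beta_j$ with $|\beta_j|\le\alpha$. Let $\hat Y_j$ be the unitary Fourier transform of the $j$th component of $Y$. The corresponding transform of $e^{\lambda\tau}G$ is $-s\hat Y_j/(1-i\beta_j)$. Plancherel's theorem gives

$$\psi=\sum_j\psi^{\beta_j}_{\mu_j},\qquad h=\sum_jh_{\mu_j},\qquad d\mu_j=\frac{|\hat Y_j(\omega)|^2}{1+\beta_j^2}\,d\omega.$$

Write $\check\mu_j$ for the reflection of $\mu_j$, and set

$$\mu=\sum_j\Big(\frac{1+\beta_j/\alpha}2\,\mu_j+\frac{1-\beta_j/\alpha}2\,\check\mu_j\Big).$$

This measure is positive and nonzero, and it has a finite fourth moment because $Y\in H^2$. By the remarks after Eq. (6), $\psi=\psi^\alpha_\mu$ and $h=h_\mu$.

**Convexity:** Multiply the inequality

$$f(e^{\tau+u})-f(e^\tau)\ge\langle G(\tau),X(\tau+u)-X(\tau)\rangle$$

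by $e^{p\tau}$ and integrate. The result is $D^\alpha_\mu(u)\ge0$. Let $\tilde p=(p+p_\alpha)/2$ and take $q$ from Lemma 9. Since $\tilde p$ is not admissible, that lemma forces $\psi(0)<h/q$.

Convexity also gives $f\le\langle g,x\rangle\le\langle g,x-x_0\rangle+\|g\|$. Integrating against $t^{p-1}$, we obtain

$$\Big(1-\frac1q\Big)h\le\int_0^\infty t^{p-1}\|g\|\,dt\le\frac1p+\sqrt{\frac{ph}{1-p}}.$$

The last step uses $\|g\|\le1$ on $[0,1]$ and the Cauchy–Schwarz inequality on $[1,\infty)$. Therefore $h\le C(\alpha,p)$.

Since $f$ is nonincreasing, $t^pf(t)\le ph$. Finally,

$$\|x(t)-x_0\|\le\bar\alpha\int_0^t\|g\|\le\bar\alpha\sqrt{\frac{ph\,t^{1-p}}{1-p}}.\qquad■$$

## Appendix C. The slow trajectories (Proofs of Propositions 3 and 7)

Take $\mu$ and $\varepsilon$ from Lemma 10. In this appendix, $C$ denotes constants that depend only on $(a,\alpha,p)$ and this choice. We treat the flow as the case $\eta=0$.

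### C.1. Sampling the frequencies

There are $n$ orthogonal invariant planes on which $\alpha J$ is a quarter turn multiplied by some $a_j\in[a,\alpha]$. Independently draw $\omega_j\sim\mu$ and $\beta_j\in\{-a_j,a_j\}$ with $\mathbb E\beta_j=a$. Identify the $j$th plane with $\mathbb C$, choosing the orientation so that $\alpha J$ acts as $-i\beta_j$.

Let $\psi_n,h_n,D_n$ be the averages over $j$ of $\psi^{\beta_j}_{\delta_{\omega_j}}$, $h_{\delta_{\omega_j}}$, and $D^{\beta_j}_{\delta_{\omega_j}}$. Because these are affine in $\beta_j$, their expectations are $\psi^a_\mu$, $h_\mu$, and $D^a_\mu$.

For $\omega\in\operatorname{supp}\mu$ and $|\beta|\le\alpha$, the function $D^\beta_{\delta_\omega}/V$ is bounded by $C$ and is $C$-Lipschitz in $u$. On $|u|\ge1$, this follows from Eq. (7) and $|V'|\le CV$. On $|u|\le1$, cancel $u^2$ from the numerator and denominator to get a smooth function of $(u,\omega,\beta)$.

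Let $U=1+e^{c_1n}$, and place a grid of mesh at most $\varepsilon/C$ on $[-U,U]$. By Hoeffding's inequality, at each grid point the event $D_n/V<2\varepsilon$ has probability at most $e^{-n\varepsilon^2/(2C^2)}$. The same bound holds for the event $\psi_n(0)-h_n<2\varepsilon$. If $c_1<\varepsilon^2/(2C^2)$ and $n$ is large, these probabilities sum to less than one. We can therefore fix a sample with

$$D_n(u)\ge\varepsilon V(u)\quad(|u|\le U),\qquad\psi_n(0)-h_n\ge\varepsilon. \tag{9}$$

Also, $h_n\ge\gamma^2/p$ for every sample.

### C.2. The curve and its gradients

With $s_j=\gamma+i\omega_j$, define a curve in the sum of the $n$ planes by

$$X_j(\tau)=\sqrt{\frac{1+\beta_j^2}n}\;e^{s_j\tau},\qquad G(\tau)=-e^{-\tau}A^{-1}X'(\tau).$$

Then $\|X(\tau)\|=e^{\gamma\tau}\|X(0)\|$ with $1\le\|X(0)\|\le\bar\alpha$. Moreover, $\|X'\|\le Ce^{\gamma\tau}$ and $\|G\|+\|G'\|\le Ce^{-\lambda\tau}$. Direct calculation gives

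$$\langle G(\tau),X(\tau+u)\rangle=e^{-p\tau}\psi_n(u),\qquad\langle G(\tau),X'(\tau)\rangle=-ph_ne^{-p\tau}. \tag{10}$$

Let $\delta\in(0,\frac12]$ be a constant to be chosen. Put

$$t_0=1/\delta,\qquad\tau_0=\log t_0,\qquad\tau_1=\log(t_0+T),\qquad m=\delta e^{-\tau_1}.$$

Then $\tau_1-\tau_0\le U$. Set $G_0=G$, and for $\eta\in(0,2]$ set

$$G_\eta(\tau)=\frac1\eta\int_0^\eta G(\log(e^\tau+r))\,dr=-A^{-1}\,\frac{X(\log(e^\tau+\eta))-X(\tau)}\eta. \tag{11}$$

On $[\tau_0,\tau_1]$, prescribe the gradients and values

$$H=G_\eta-mX,\qquad\varphi(\tau)=h_ne^{-p\tau_1}-\int_\tau^{\tau_1}\langle H,X'\rangle\,d\sigma.$$

The components of $G(\log t)$ are multiples of $t^{s_j-1}$. The mean value theorem therefore bounds $G_\eta-G$ and its $\tau$-derivative by $C\eta e^{-\tau}e^{-\lambda\tau}$. We also have $e^{-\tau}\le\delta$ and $me^{\gamma\tau}\le\delta e^{-\lambda\tau}$. So the error $E=H-G$ satisfies

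$$\|E\|+\|E'\|\le C\delta e^{-\lambda\tau},\qquad|\varphi(\tau)-h_ne^{-p\tau}|\le C\delta e^{-p\tau}. \tag{12}$$

### C.3. Checking the extension condition

We verify Eq. (3) with $M=\frac12$ for the points $X(\tau)$ and the origin. At the origin we prescribe value zero and gradient zero.

**Two points of the curve:** For the base point $X(\tau)$ and the point $X(\tau+u)$, the left side of Eq. (3) is

$$\int_0^u\langle H(\tau+v)-H(\tau),X'(\tau+v)\rangle\,dv.$$

By Eq. (10), the contribution of $G$ is $e^{-p\tau}D_n(u)$. By Eq. (12),

$$\|E(\tau+v)-E(\tau)\|\le C\delta e^{-\lambda\tau}\,|1-e^{-\lambda v}|/\lambda,$$

so the contribution of $E$ has modulus at most $C\delta e^{-p\tau}V(u)$. By Eq. (9), the left side is at least $(\varepsilon-C\delta)e^{-p\tau}V(u)$.

For the right side, we use

$$\frac{(1-e^{-\lambda u})^2}{\lambda^2}=2\int_0^ue^{-v}V'(v)\,dv\le2\max\{1,e^{-u}\}V(u).$$

Since $\|H'\|\le Ce^{-\lambda\tau}$ and $2\lambda=1+p$, this gives

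$$\|H(\tau+u)-H(\tau)\|^2\le Ce^{-\min\{\tau,\tau+u\}}e^{-p\tau}V(u)\le C\delta e^{-p\tau}V(u).$$

**The curve and the origin:** By Eqs. (9), (10), and (12), the two left sides satisfy

$$\langle H,X\rangle-\varphi\ge(\varepsilon-C\delta)e^{-p\tau},\qquad\varphi\ge(\gamma^2/p-C\delta)e^{-p\tau}.$$

In both cases the right side is $\|H\|^2\le C\delta e^{-p\tau}$.

Fix $\delta$ so small that Eq. (3) holds in all cases and $\varphi\ge\frac{\gamma^2}{2p}e^{-p\tau}$. This choice does not depend on $n$, $T$, or $\eta$.

### C.4. The objective function

Let $F_1$ be the convex $\frac12$-smooth extension, and put $F_2=F_1+\frac m2\|x\|^2$. Then $F_2$ is $1$-smooth and $m$-strongly convex, $\min F_2=F_2(0)=0$, and $\nabla F_2(X(\tau))=G_\eta(\tau)$.

For $\eta=0$, the curve $X(\log(t_0+t))$ is the unique solution of Eq. (1) on $[0,T]$ from $X(\tau_0)$. For $\eta>0$, Eq. (11) shows that its values at $t=k\eta\le T$ are the Euler iterates.

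Finally, put $\rho=\|X(\tau_0)\|\le\bar\alpha t_0^\gamma$, $F(x)=\rho^{-2}F_2(\rho x)$, and $x_0=X(\tau_0)/\rho$. This problem is normalized, and

$$\|x(t)\|=(1+t/t_0)^\gamma,\qquad F(x(t))\ge\frac{\gamma^2}{2p\rho^2}(t_0+t)^{-p},\qquad m=\frac{\delta}{t_0+T}.$$

Decreasing $c_1$ if necessary proves both propositions. ■

**Hilbert space:** Take $a=\alpha$, the space $L^2(\mu;\mathbb C)$, $J=-i$, and $X(\tau)=\bar\alpha e^{s\tau}$. No sampling is needed, and Eq. (9) holds for all $u$. The same verification with $\tau_1=\infty$ and $m=0$ gives a smooth convex function with a minimizer for which Eq. (5) holds for all $t\ge0$. In particular, $\|x(t)\|\to\infty$.

## Appendix D. Bounds in finite dimension

### D.1. Proof of Proposition 4

By uniqueness of solutions, the trajectory never reaches a minimizer, so $f>0$ and $g\ne0$. Define

$$r(t)=\max\Big\{1,\max_{t'\le t}\|x(t')\|\Big\},\qquad z=\frac xr,\qquad\ell=\log\frac{f(0)}f,\qquad\sigma=\frac f{r\|g\|}.$$

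Convexity gives $\sigma\le1$. Since $\dot\ell=\|g\|^2/f>0$, we have almost everywhere

$$\frac d{dt}\log r\le\frac{\bar\alpha\|g\|}r=\bar\alpha\,\sigma\,\dot\ell. \tag{13}$$

Let $\delta=\gamma/(p\bar\alpha)$, and call a time $t$ *bad* if $\sigma(t)>\delta$. Suppose that $t$ is bad and $\ell(t')\ge\ell(t)+\log2$. The point $r(t)z(t')$ lies on the segment from $0$ to $x(t')$. By convexity,

$$\frac{f(t)}2\ge F\big(r(t)z(t')\big)\ge f(t)-r(t)\|g(t)\|\,\|z(t')-z(t)\|.$$

Hence $\|z(t')-z(t)\|>\delta/2$.

The unit ball contains at most $N=(1+4/\delta)^d$ points with this pairwise separation. So every $(\log2)$-separated subset of $\{\ell(t):t\text{ bad}\}$ has at most $N$ elements. Taking a maximal one shows that this set has measure at most $N\log4$. Integrating Eq. (13) and using $f(0)\le1$, we get

$$\log r\le\bar\alpha(\delta\ell+N\log4),\qquad\text{so}\qquad r\le Rf^{-\gamma/p}$$

for any $R\ge4^{\bar\alpha N}$. We may take $R=\exp(e^{Cd})$. This is the first claim. For the second, $\|g\|\ge f/r$ yields

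$$\frac d{dt}f^{-1/p}=\frac1pf^{-1-1/p}\|g\|^2\ge\frac{f^{1-1/p}}{r^2}\ge\frac1{R^2}.\qquad■$$

### D.2. Proof of Corollary 6

Rescale to a normalized problem with $\|x_0\|=1$. Strong convexity gives $\|x(t)\|^2\le2\kappa f(t)$.

Let $p<p_\alpha$. For $t\le\kappa$, the second bound of Proposition 2 gives $\|x(t)\|\le C\kappa^{(1-p)/2}$. For $t\ge\kappa$, the first bound gives $\|x(t)\|^2\le C\kappa^{1-p}$.

Let $p\in(p_\alpha,1)$. Apply Proposition 3 with $J^2=-I$, $a=\alpha$, $T=c_1\kappa$, and $n=O(\log\log\kappa)$. At time $T$, the distance is at least a constant times $\kappa^{(1-p)/2}$. These bounds prove the first two claims.

Finally, let $p\in(0,1)$ be arbitrary. Whenever $\|x(t)\|\ge1$, we have $f(t)\ge1/(2\kappa)$. Proposition 4 then gives

$$\|x(t)\|\le\exp(e^{Cd})\,(2\kappa)^{(1-p)/(2p)}.$$

If $d=o(\log\log\kappa)$, the first factor is $\kappa^{o(1)}$. Letting $p\to1$ proves the last claim. ■

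## Appendix E. The Euler-leapfrog method (Proof of Proposition 8)

Assume that $x^*=0$ and $F(x^*)=0$. Put

$$\theta=1-\eta/c\in[0,1),\qquad P=I+\theta\alpha^2J^\top J,\qquad w_k=x_k-\alpha Jy_k.$$

Fix $k$, and write $z=x_{k+\frac12}$ and $g=\nabla F(z)$. Eq. (2) gives

$$z=w_k+\theta\alpha Jy_k,\qquad w_{k+1}=w_k-\eta Pg,$$

$$\Delta:=\|y_{k+\frac12}\|^2-\|y_k\|^2=2\eta\alpha\langle g,Jy_k\rangle+\eta^2\alpha^2\|Jg\|^2.$$

**Energy:** By smoothness, convexity, and $\eta\alpha^2\le c$, in that order,

$$F(x_{k+1})\le F(z)-\frac\eta2\|g\|^2\le F(x_k)-\frac{\eta\alpha}c\langle g,Jy_k\rangle-\frac\eta2\|g\|^2\le F(x_k)-\frac\Delta{2c}. \tag{14}$$

Let $\mathcal E_k=F(x_k)+\|y_k\|^2/(2c)$. Since $1+\theta\ge2\theta^2$, Eq. (14) implies

$$c\,(\mathcal E_k-\mathcal E_{k+1})\ge\frac{1-\theta^2}2\|y_{k+\frac12}\|^2\ge2\eta\,\frac{\|y_{k+1}\|^2}{2c}. \tag{15}$$

**Distance:** Let $W_k=w_k^\top P^{-1}w_k$. Expanding the square gives

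$$W_{k+1}-W_k=-2\eta\langle g,z\rangle+\eta^2\|g\|^2+\theta\Delta.$$

For a smooth convex function, $\langle g,z\rangle\ge F(z)+\|g\|^2/(2M)$. Together with $\eta\le1/M$ and Eq. (14), this gives

$$W_{k+1}-W_k\le-2\eta F(x_{k+1})+2c\theta\big(F(x_k)-F(x_{k+1})\big). \tag{16}$$

**Conclusion:** Define $\mathcal L_k=W_k+2c\theta F(x_k)+c\,\mathcal E_k\ge0$. Eqs. (15) and (16) give $\mathcal L_k-\mathcal L_{k+1}\ge2\eta\,\mathcal E_{k+1}$. Since $\mathcal L_0\le Q$ and $\mathcal E_k$ is nonincreasing,

$$F(x_k)\le\mathcal E_k\le\frac Q{2\eta k}.$$

Finally, $\|w_k\|^2\le\bar\alpha^2W_k\le\bar\alpha^2Q$ and $\|y_k\|^2\le2c\,\mathcal E_0\le Q$. Therefore $\|x_k\|\le(\bar\alpha+\alpha)\sqrt Q\le2\bar\alpha\sqrt Q$. ■
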